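# Convergence of the iterates of a safeguarded nonmonotone Hestenes–Stiefel conjugate gradient algorithm for nonsmooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Hestenes–Stiefel conjugate gradient method applied, with inexact proximal points, to the Moreau–Yosida regularization of a proper lower semicontinuous convex function on a Hilbert space. We truncate the conjugate parameter, safeguard the nonmonotone line search, and control the proximal errors by computable tests. With no further assumption on the function, the objective values converge to the infimum. If a minimizer exists, the whole sequence of iterates converges weakly to one, and the objective gap is $o(1/k)$ and obeys a dimension-free $O(1/k)$ bound. The safeguards leave the linear conjugate gradient method unchanged. A planar example shows that the unmodified algorithm of Abouyee Mehrizi and Ghanbari can converge to a nonoptimal point. An infinite-dimensional example, which uses occasional restarts, shows that the constant $1/2$ in our line search cannot be lowered.

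**Keywords:** Nonsmooth convex optimization, conjugate gradient method, nonmonotone line search, convergence of iterates

**2020 MSC:** 90C25, 65K05

## 1 Introduction

Let $H$ be a real Hilbert space, for instance $\mathbb R^n$, and let $f:H\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. We consider the problem
$$\min_{x\in H}f(x).\tag{1.1}$$
Write $f^*=\inf f\ge-\infty$, and let $X^*$ be the possibly empty set of minimizers. Such problems arise in image restoration, data analysis and optimal control.

The Moreau–Yosida regularization turns (1.1) into a smooth problem, to which conjugate gradient (CG) methods apply. This approach was followed by Li [17], Yuan et al. [24], Zhou [26] and Woldu et al. [22]. Abouyee Mehrizi and Ghanbari [1] combined it with a Hestenes–Stiefel (HS) direction and a nonmonotone line search. Their Theorem 4.4 asserts that the gradients tend to zero and that accumulation points are optimal. It assumes a bounded level set and proximal errors $\varepsilon_k=o(\alpha_k^2\|d_k\|^2)$. Its proof also uses the strong monotonicity hypothesis of their Lemma 4.2.

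Recently, Jauny and Kumar [15] obtained the same conclusion for a spectral CG method on a bounded level set, and a linear rate for strongly convex $f$. They truncate the conjugate term to a quarter of the length of the gradient. For smooth strongly convex problems, Das Gupta et al. [8] give rates for classical CG methods with exact line search. Karimi and Vavasis [16] obtain optimal rates on smooth convex problems by switching between CG and accelerated gradient steps.

Convergence of the whole sequence is a separate question when the minimizer is not unique. It is known for steepest descent with Armijo backtracking [5], for methods that add a hyperplane projection to each step [19], and for Nesterov's method [14]. It can fail for steepest descent with exact line search [4]. We know of no such theorem, for general convex functions, for a line search CG method that reduces to linear CG on quadratics.

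We prove one for a safeguarded version of the algorithm of [1]. The results are as follows.

- The objective values tend to $f^*$ for every $f$ as above. If $X^*\neq\emptyset$, the iterates converge weakly to a minimizer, and the objective gaps are summable and $o(1/k)$ (Theorem 4.5). We need no bounded level set, strong monotonicity, upper bound on the step lengths, or bound on $\|d_k\|/\|g_k\|$.
- If $X^*\ne\emptyset$ and $f$ has quadratic growth on bounded sets, the values converge linearly (Theorem 4.7).
- Theorem 4.4 of [1] is false without the strong monotonicity hypothesis, so some change to that algorithm is necessary (Proposition 4.9).
- In infinite dimension, Theorem 4.5 fails if the constant $1/2$ in our line search is lowered (Proposition 4.10).

Our rates count outer iterations. They concern this CG family, and are slower than the $O(1/k^2)$ rate of accelerated proximal methods [12].

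Section 2 collects facts about the regularization. Section 3 recalls the method of [1] and presents the new one. Section 4 contains the convergence analysis and the two examples, and Section 5 concludes.

## 2 Smoothing a nonsmooth convex problem

For $\lambda>0$, the Moreau–Yosida regularization of $f$ is
$$F(x)=\min_{z\in H}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}.\tag{2.1}$$
Let $p(x)$ denote the unique minimizer in (2.1).

**Proposition 2.1** ([3]). *The function $F$ is finite, convex and differentiable, and has the same infimum and minimizers as $f$. Moreover, $\nabla F(x)=(x-p(x))/\lambda\in\partial f(p(x))$, and for all $x,y$,*
$$\frac\lambda2\|\nabla F(y)-\nabla F(x)\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac1{2\lambda}\|y-x\|^2.\tag{2.2}$$

As in [1], we assume that for given $x$ and $\varepsilon$ we can compute a point $p^a=p^a(x,\varepsilon)$ such that
$$F^a(x,\varepsilon):=f(p^a)+\frac1{2\lambda}\|p^a-x\|^2\le F(x)+\varepsilon.\tag{2.3}$$
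Put $g^a=g^a(x,\varepsilon)=(x-p^a)/\lambda$. Strong convexity of the problem in (2.1) gives the following estimates.

**Proposition 2.2** ([9]). *Under (2.3),*
$$F(x)\le F^a(x,\varepsilon)\le F(x)+\varepsilon,\qquad\|g^a-\nabla F(x)\|\le\sqrt{2\varepsilon/\lambda}.\tag{2.4}$$

We call $p^a$ *certified* if also
$$f(z)\ge f(p^a)+\langle g^a,z-p^a\rangle-\varepsilon\qquad\text{for all }z.\tag{2.5}$$
Exact proximal points are certified. So is the output of the usual cutting-plane procedure [6], which returns the proximal point of a convex minorant $\check f$ of $f$ once $f(p^a)-\check f(p^a)\le\varepsilon$. We allow both kinds of approximation, but ask for more accuracy from uncertified ones.

**Lemma 2.3.** *Suppose that $\xi:=\sqrt{2\varepsilon/\lambda}\le\|g^a\|/4$. Then*
$$f(p^a)+\frac\lambda4\|g^a\|^2\le F(x),\tag{2.6}$$
*and for every $z$,*
$$\langle g^a,x-z\rangle\ge F(x)-f(z)+\frac\lambda4\|g^a\|^2-\xi\|x-z\|.\tag{2.7}$$
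*If $p^a$ is certified, the last term of (2.7) can be omitted.*

**Proof.** We have $\varepsilon\le\lambda\|g^a\|^2/32$, so (2.3) gives (2.6). Inequality (2.5) can be written as
$$\langle g^a,x-z\rangle\ge F^a(x,\varepsilon)-f(z)+\frac\lambda2\|g^a\|^2-\varepsilon,$$
which proves the certified case. In general, apply this inequality to the exact proximal point with zero error. Then use (2.4) and $\|\nabla F(x)\|\ge\frac34\|g^a\|$. □

## 3 Nonmonotone conjugate gradient methods for problem (1.1)

Write $g_k=g^a(x_k,\varepsilon_k)$, $p_k=p^a(x_k,\varepsilon_k)$, $F_k=F(x_k)$ and $y_k=g_{k+1}-g_k$. We consider iterations $x_{k+1}=x_k+\alpha_kd_k$ with $d_0=-g_0$, $\theta_0=1$, and for $k\ge1$,
$$d_k=-\theta_kg_k+\beta_kd_{k-1},\qquad\theta_k=1+\beta_k\frac{\langle g_k,d_{k-1}\rangle}{\|g_k\|^2}.\tag{3.1}$$
The vector $d_k+g_k$ is $\beta_k$ times the projection of $d_{k-1}$ onto $g_k^\perp$. Hence
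$$\langle g_k,d_k\rangle=-\|g_k\|^2,\qquad\|g_k\|^2\le\|d_k\|^2\le\|g_k\|^2+\beta_k^2\|d_{k-1}\|^2.\tag{3.2}$$
The HS and Fletcher–Reeves parameters are
$$\beta_k^{HS}=\frac{\langle g_k,y_{k-1}\rangle}{\langle d_{k-1},y_{k-1}\rangle},\qquad\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.$$

The algorithm of [1] uses (3.1) with $\beta_k=\beta_k^{HS}$; see [25] for such directions in smooth optimization. Its step length follows the rule of Amini et al. [2]. With exact proximal points, $\alpha_k$ is the first of $s,\rho s,\rho^2s,\dots$ satisfying
$$F(x_k+\alpha d_k)\le R_k-\delta\alpha\|g_k\|^2,\qquad R_k=\eta_k\max_{0\le j\le m_k}F_{k-j}+(1-\eta_k)F_k,\tag{3.3}$$
where $\eta_k\in[0,1]$ and $0\le m_k\le\min\{k,M\}$.

### 3.1 A safeguarded HS method

Let $w_k=\max\{0,-\langle g_k,d_{k-1}\rangle\}$, and define
$$\bar\beta_k=\max\Big\{0,\ \min\Big\{\beta_k^{FR}-\frac{w_k}{\|d_{k-1}\|^2},\ \frac{\|g_k\|^2}{2w_k}\Big\}\Big\}.\tag{3.4}$$
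The last fraction is $+\infty$ if $w_k=0$, and then $\bar\beta_k=\beta_k^{FR}$. For a fixed $\tau\in(0,1]$, we take
$$\beta_k=\min\Big\{\bar\beta_k,\ \frac{\max\{0,\langle g_k,y_{k-1}\rangle\}}{\max\{\langle d_{k-1},y_{k-1}\rangle,\ \tau\|g_{k-1}\|^2\}}\Big\}.\tag{3.5}$$
Truncation to $[0,\beta_k^{FR}]$ is classical [13], and the hybrid denominator is in the spirit of [26]. The correction of $\beta_k^{FR}$ in (3.4) is related to the coefficient in the method of shortest residuals [7].

The line search uses one additional scalar $h_k$, which measures accumulated momentum. Put
$$\ell_k(\alpha)=\alpha\frac{\|d_k\|^2}{\|g_k\|^2},\qquad\ell_k=\ell_k(\alpha_k),\qquad\gamma_k=\frac{\beta_k}{\beta_k^{FR}},\qquad h_0=0,\qquad h_k=\gamma_k(h_{k-1}+\ell_{k-1}).$$
Let $\underline F_k=F^a(x_k,\varepsilon_k)-\varepsilon_k\le F_k$, and let $\underline R_k$ be $R_k$ with each $F_j$ replaced by $\underline F_j$. A step $\alpha$ is *acceptable* if at least one of the following holds:
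$$\ell_k(\alpha)\le\lambda/2;\tag{3.6a}$$
$$F^a(x_k+\alpha d_k,\varepsilon_k)\le\underline F_k-\tfrac12\alpha\|g_k\|^2;\tag{3.6b}$$
$$F^a(x_k+\alpha d_k,\varepsilon_k)\le\underline R_k-\delta\alpha\|g_k\|^2\quad\text{and}\quad h_k+\ell_k(\alpha)\le B.\tag{3.6c}$$

**Algorithm 1 (Safeguarded nonmonotone CG algorithm)**

*Step 0.* Choose $x_0\in H$, $\lambda,s>0$, $\rho\in(0,1)$, $\delta\in(0,\frac12]$, $\tau\in(0,1]$, an integer $M\ge0$, and $B,\nu,\varepsilon_{-1}\in[0,\infty)$. Take $\nu>0$ unless all approximations are certified. Set $k=0$.

*Step 1.* Try $\varepsilon_k=\varepsilon_{k-1},\varepsilon_{k-1}/2,\dots$, each time computing $g_k$ and, if $g_k\neq0$, the direction $d_k$. With $\xi_k=\sqrt{2\varepsilon_k/\lambda}$, keep the first trial for which $g_k\ne0$,
$$4\xi_k\|d_k\|\le\|g_k\|^2,\tag{3.7}$$
and either $p_k$ is certified or
$$\theta_k\xi_k\le\frac{\nu\|g_k\|^2}{(k+1)(k+2)}.\tag{3.8}$$

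*Step 2.* Choose any $\bar\alpha_k\ge s$. Let $\alpha_k$ be the first acceptable step among $\bar\alpha_k,\rho\bar\alpha_k,\rho^2\bar\alpha_k,\dots$.

*Step 3.* Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

Step 2 is finite because of (3.6a). Step 1 is finite unless $x_k\in X^*$. Indeed, if $\nabla F(x_k)\ne0$, then $g_k\to\nabla F(x_k)$ as $\varepsilon_k\to0$, while $\beta_k$, $\theta_k$ and $d_k$ stay bounded. In practice one stops when $\|g_k\|+\xi_k$ is small. For certified points only (3.7) is required, which is a relative error test in the spirit of [20].

**Remark 3.1.** Suppose that $\varepsilon_k=0$ for all $k$.

(i) Let $f$ be a strongly convex quadratic on $\mathbb R^n$, let $s\le\lambda$, and let $\bar\alpha_k$ be the exact line search step. Linear CG steps for $F$ are at least $\lambda$ and satisfy (3.6b) with equality. They also give $w_k=0$ and $\beta_k=\beta_k^{HS}=\beta_k^{FR}$. Thus Algorithm 1 is linear CG for $F$, whatever the condition number and the value of $B$.

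(ii) Let $\bar\alpha_k=s\le B$, and reset $\beta_k$ to zero whenever $h_k+\ell_k(s)>B$. Then Step 2 is exactly the line search (3.3), since (3.6a) implies (3.6b) by (2.2), and (3.6b) implies (3.3). Theorems 4.5 and 4.7 cover this variant. So with exact proximal points, changing only $\beta_k$ repairs the algorithm of [1].

## 4 Global convergence

We work under the following assumption until Section 4.1.

**Assumption A.** The function $f$ is proper, lower semicontinuous and convex. The infinite sequence $\{x_k\}$ is generated by Algorithm 1, with $\beta_k$ given by (3.5) or by any other choice in $[0,\bar\beta_k]$.

It is convenient to rescale the directions and steps. Put
$$v_k=\frac{d_k}{\|g_k\|^2},\qquad t_k=\alpha_k\|g_k\|^2,\qquad T_k=\sum_{j\ge k}t_j,\qquad\hat F_k=\max_{\max\{0,k-M\}\le j\le k}F_j.$$
Then $x_{k+1}=x_k+t_kv_k$ and $\ell_k=t_k\|v_k\|^2$. We use the constants
$$c=\min\Big\{s,\frac{\rho\lambda}2,\frac\lambda4\Big\},\qquad\omega=\frac B\lambda,\qquad B'=(1+\omega)B,\qquad K=\frac{M+1}\delta\Big(1+\frac\omega{2\delta}\Big)^M.$$
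By (3.2) and (3.7), $\xi_k\le\|g_k\|/4$. Hence Lemma 2.3 applies at every iterate, and no $x_k$ is a minimizer.

The first lemma explains the choice of $\bar\beta_k$.

**Lemma 4.1.** *For $k\ge1$ we have $0\le\gamma_k\le1$, $\theta_k\ge\frac12$, and*
$$v_k=-\frac{\theta_kg_k}{\|g_k\|^2}+\gamma_kv_{k-1},\qquad\|v_k\|^2\le\frac{\theta_k}{\|g_k\|^2}+\gamma_k\|v_{k-1}\|^2.\tag{4.1}$$

**Proof.** Everything except the last inequality follows directly from (3.1) and (3.4). That inequality is trivial if $\beta_k=0$. Otherwise, (3.4) gives
$$(1-\gamma_k)\beta_k^{FR}\|d_{k-1}\|^2\ge-\langle g_k,d_{k-1}\rangle.$$
Multiplying by $\beta_k/\|g_k\|^4$, we get $\gamma_k(1-\gamma_k)\|v_{k-1}\|^2\ge(1-\theta_k)/\|g_k\|^2$. Combine this with $\|v_k\|^2\le\|g_k\|^{-2}+\gamma_k^2\|v_{k-1}\|^2$, which follows from (3.2). □

Call iteration $k$ *regular* if $F_{k+1}\le F_k-t_k/2$, and *relaxed* otherwise.

**Lemma 4.2.** *A relaxed iteration satisfies $h_k+\ell_k\le B$. Every iteration satisfies $\ell_k\ge c$ and*
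$$-\frac54t_k\le F_{k+1}-F_k\le\Big(\frac{\ell_k}{2\lambda}-\frac34\Big)t_k,\tag{4.2}$$
$$F_{k+1}\le\hat F_k-\delta t_k,\qquad F_{k+1}\le F_k+\frac\omega2t_k.\tag{4.3}$$

**Proof.** If the first trial is accepted, then $\ell_k\ge\alpha_k\ge s$. Otherwise the preceding trial violates (3.6a), so $\ell_k>\rho\lambda/2$.

By (2.4), (3.2) and (3.7), $\langle\nabla F(x_k),v_k\rangle\in[-\frac54,-\frac34]$. Since $\|x_{k+1}-x_k\|^2=t_k\ell_k$, inequality (2.2) gives (4.2).

A step satisfying (3.6a) is therefore regular. By (2.4), so is a step satisfying (3.6b). Thus a relaxed step satisfies (3.6c), which together with (4.2) gives (4.3). For regular steps, (4.3) holds because $\delta\le\frac12$. □

The next lemma is a quantitative form of the argument of Grippo et al. [10].

**Lemma 4.3.** *The sequence $\hat F_k$ is nonincreasing, and $F_k$ and $\hat F_k$ have the same limit $F_\infty\ge-\infty$. If $F_\infty$ is finite, then*
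$$T_k\le K(\hat F_k-F_\infty).\tag{4.4}$$

**Proof.** By (4.3), $\hat F_k$ decreases to some $F_\infty$. If $F_\infty=-\infty$, we are done. Otherwise fix $k$ and put $u_j=\hat F_k-F_j$. For $j\ge k$, (4.3) gives $\delta t_j\le u_{j+1}$, and hence
$$u_j\le u_{j+1}+\frac\omega2t_j\le\Big(1+\frac\omega{2\delta}\Big)u_{j+1}.$$
The maximum defining $\hat F_{k+M+1}$ is attained at an index in $[k+1,k+M+1]$. Therefore
$$\delta t_k\le\hat F_k-F_{k+1}\le\Big(1+\frac\omega{2\delta}\Big)^M(\hat F_k-\hat F_{k+M+1}).$$
This shows that $F_k\to F_\infty$, and summation gives (4.4). □

We now construct an energy function. Let $\ell_k'=\ell_k$ at regular iterations and $\ell_k'=(1+\omega)\ell_k$ at relaxed ones. Define
$$b_0=0,\qquad b_{k+1}=\max\Big\{0,\ \gamma_{k+1}(b_k+\ell_k')-\frac\lambda4\Big\},\qquad\Lambda_k=\max\{0,b_k-B'\},$$
$$E_k(z)=\|x_k-z\|^2+2\Lambda_k\big(F_k-f(z)\big).$$
The weight $\Lambda_k$ does not depend on $z$. The following lemma is the central step. It treats $-v_k$ as an aggregate of earlier subgradient inequalities, as in conjugate subgradient methods [23], with $b_k$ bounding the error of the aggregate.

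**Lemma 4.4.** *Let $z$ satisfy $e_k:=F_k-f(z)\ge0$ for $0\le k\le N$, and put $r=\max_{k\le N}\|x_k-z\|$. Then for $k<N$,*
$$E_{k+1}(z)+2ce_{k+1}\le E_k(z)+(B'+2\nu r)t_k.\tag{4.5}$$

**Proof.** We first note that
$$(e_k-e_{k+1})\|v_k\|^2\ge\ell_k-\frac{\ell_k'}2.\tag{4.6}$$
At a regular iteration this is the definition. At a relaxed one, (4.2) and $\ell_k\le B$ bound the left side below by $(\frac34-\frac\omega2)\ell_k$, which suffices.

Next we show by induction that, for $k\le N$,
$$\langle v_k,z-x_k\rangle\ge e_k\|v_k\|^2-\frac{b_k}2-\nu r\,\frac{k+1}{k+2}.\tag{4.7}$$
Lemma 2.3, Step 1 and $\theta_k\ge\frac12$ give
$$\frac{\theta_k}{\|g_k\|^2}\langle g_k,x_k-z\rangle\ge\frac{\theta_ke_k}{\|g_k\|^2}+\frac\lambda8-\frac{\nu r}{(k+1)(k+2)}.\tag{4.8}$$
This proves (4.7) for $k=0$. If (4.7) holds for some $k<N$, then by (4.6),
$$\langle v_k,z-x_{k+1}\rangle=\langle v_k,z-x_k\rangle-\ell_k\ge e_{k+1}\|v_k\|^2-\frac{b_k+\ell_k'}2-\nu r\,\frac{k+1}{k+2}.$$
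Multiply by $\gamma_{k+1}\in[0,1]$ and add (4.8) for the index $k+1$. Both relations in (4.1), together with $e_{k+1}\ge0$, now give (4.7) for $k+1$.

Expanding the square and using (4.7) and then (4.6), we obtain
$$\begin{aligned}\|x_{k+1}-z\|^2&\le\|x_k-z\|^2-2\ell_ke_k+t_k(b_k+\ell_k+2\nu r)\\&\le\|x_k-z\|^2-2\ell_ke_{k+1}+t_k(b_k+\ell_k'-\ell_k+2\nu r).\end{aligned}\tag{4.9}$$

Suppose that iteration $k$ is regular. Then $\ell_k'=\ell_k$ and
$$t_kb_k\le t_k(\Lambda_k+B')\le2\Lambda_k(e_k-e_{k+1})+B't_k.$$
So (4.9) yields
$$\|x_{k+1}-z\|^2+2(\Lambda_k+\ell_k)e_{k+1}\le E_k(z)+(B'+2\nu r)t_k.$$
Since $c\le\min\{\ell_k,\lambda/4\}$, we have $b_{k+1}\le b_k+\ell_k-c$, and hence $\Lambda_{k+1}\le\Lambda_k+\ell_k-c$. This proves (4.5).

Suppose that iteration $k$ is relaxed. The recursions for $b_j$ and $h_j$ give $b_j\le(1+\omega)h_j$ for all $j$. By Lemma 4.2,
$$b_k+\ell_k'\le(1+\omega)(h_k+\ell_k)\le B'.$$
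Thus $\Lambda_k=\Lambda_{k+1}=0$, and (4.5) follows from (4.9) and $\ell_k\ge c$. □

**Theorem 4.5 (Global convergence).** *Let Assumption A hold.*

*(i) We have $F_k\to f^*$ and $f(p_k)\to f^*$. If $f^*>-\infty$, then $\|g_k\|\to0$ and $\|\nabla F(x_k)\|\to0$. If $X^*=\emptyset$, then $\|x_k\|\to\infty$.*

*(ii) Suppose that $X^*\ne\emptyset$. Then $\{x_k\}$ and $\{p_k\}$ converge weakly to the same minimizer, and hence in norm if $H=\mathbb R^n$. For $z\in X^*$, put*
$$T=K(F_0-f^*),\qquad Q=\Big(\sqrt{\|x_0-z\|^2+B'T}+2\nu T\Big)^2.$$
*Then $\|x_k-z\|^2\le Q$ for all $k$, and*
$$\sum_{k\ge1}(F_k-f^*)\le\frac Q{2c},\qquad F_k-f^*=o(1/k),$$
$$f(p_k)-f^*+\frac\lambda4\|g_k\|^2\le F_k-f^*\le\frac Q{2c\lfloor k/(M+1)\rfloor}\qquad(k>M).\tag{4.10}$$

*(iii) If $B=\nu=0$, then $F_k\le f(z)+\|x_0-z\|^2/(2ck)$ for all $z\in H$ and $k\ge1$.*

**Proof.** Let $z$ be any point with $f(z)\le\inf_kF_k$. Then $T_0<\infty$ by Lemma 4.3. Fix $N$ and let $r$ be as in Lemma 4.4. Summing (4.5), we get for $m\le N$,
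$$\|x_m-z\|^2+2c\sum_{k=1}^me_k\le\|x_0-z\|^2+B'T_0+2\nu T_0r.$$
In particular $r^2$ is at most the right side, so $r\le\sqrt{\|x_0-z\|^2+B'T_0}+2\nu T_0$. Substituting this bound gives, for all $m$,
$$\|x_m-z\|^2+2c\sum_{k=1}^me_k\le\Big(\sqrt{\|x_0-z\|^2+B'T_0}+2\nu T_0\Big)^2.\tag{4.11}$$

(i) Suppose that $F_\infty>f^*$. Since no $x_k$ is optimal, $\inf_kF_k>f^*$. Choose $z$ with $f(z)<\inf_kF_k$. Then $\sum e_k=\infty$, contradicting (4.11). Hence $F_k\to f^*$. The claims about $f(p_k)$ and the gradients follow from (2.6) and $\|\nabla F(x_k)\|\le\frac54\|g_k\|$.

Since $F$ is weakly lower semicontinuous, every weak cluster point of $\{x_k\}$ lies in $X^*$. So if $X^*=\emptyset$, there is no bounded subsequence.

(ii) By (4.4), $T_0\le T$. Thus (4.11) gives the bounds on $\|x_k-z\|^2$ and on the sum.

The set $\{1,\dots,k\}$ contains $\lfloor k/(M+1)\rfloor$ disjoint blocks of $M+1$ consecutive indices. Since $\hat F_j$ is nonincreasing, each block contains an index $j$ with $F_j\ge F_k$. Together with (2.6), this proves (4.10). The sequence $\hat F_k-f^*$ is nonincreasing, and its sum is at most $(M+1)\sum_{k\ge0}(F_k-f^*)<\infty$. It is therefore $o(1/k)$.

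For convergence of the iterates we subtract two energies, as Jang and Ryu [14] do for Nesterov's method. For each $z\in X^*$, (4.5) gives
$$0\le E_{k+1}(z)\le E_k(z)+(B'+2\nu\sqrt Q)\,t_k.$$
Since $\sum t_k<\infty$, the sequence $E_k(z)$ converges. Let $z,z'$ be weak cluster points of $\{x_k\}$. Both lie in $X^*$, so
$$E_k(z)-E_k(z')=\|z\|^2-\|z'\|^2-2\langle x_k,z-z'\rangle$$
converges. Passing to the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. The bounded sequence $\{x_k\}$ therefore converges weakly, and $p_k=x_k-\lambda g_k$ has the same limit.

(iii) If $B=0$, every iteration is regular and $F_j$ is decreasing. We may assume that $f(z)\le F_k$. Summing (4.5) with $N=k$ gives $2ck(F_k-f(z))\le\|x_0-z\|^2$. □

**Remark 4.6.** Part (iii) has the form of Güler's estimate for the proximal point method [11]. The exponent of $k$ in Theorem 4.5 cannot be improved. Take $f(x)=|x|^q$ on $\mathbb R$ with $q>2$, $x_0>0$, $\varepsilon_k=0$ and $\bar\alpha_k=s=\lambda$. Then $d_k=-g_k$ and $x_k=x_{k+1}+\lambda qx_{k+1}^{q-1}$. Hence $F_k$ is of order $k^{-q/(q-2)}$, and $q$ is arbitrary.

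The next result uses the HS numerator in (3.5). Its hypothesis holds, for example, for strongly convex functions and for polyhedral functions on $\mathbb R^n$ that attain their minimum. The geometric mean argument is modelled on Powell's analysis of BFGS [18].

**Theorem 4.7 (Linear rate).** *Let Assumption A hold, with $\beta_k$ at most the value in (3.5), and let $X^*\neq\emptyset$. Suppose that on each bounded set, $f-f^*\ge\mu\operatorname{dist}(\cdot,X^*)^2$ for some $\mu>0$. Then $F_k-f^*$ and $f(p_k)-f^*$ tend to zero R-linearly.*

**Proof.** Put $e_k=F_k-f^*$. The letters $C,C_1,C_2$ denote positive constants independent of $k$.

The points $p(x_k)$ are bounded, and $f(p(x_k))-f^*\le\|\nabla F(x_k)\|\operatorname{dist}(p(x_k),X^*)$. The growth condition then gives $f(p(x_k))-f^*\le\|\nabla F(x_k)\|^2/\mu$. Hence $e_k\le C\|g_k\|^2$.

At a regular iteration, $t_k\le2e_k$. At a relaxed one, $t_k\le B\|g_k\|^2\le4\omega e_k$ by (2.6). So $e_{k+1}\le Ce_k$ by (4.3). Applying (4.4) at the index $k+M$, we get $T_k\le Ce_k\le C_1\|g_k\|^2$. Consequently,
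$$T_{k+1}=T_k-\alpha_k\|g_k\|^2\le T_k\exp(-\alpha_k/C_1).\tag{4.12}$$

By (2.2) and (4.3), $\frac\lambda2\|\nabla F(x_{k+1})-\nabla F(x_k)\|^2\le(\frac\omega2+\frac54)t_k$. By (3.7), $\xi_{k+1}^2\le\xi_k^2\le t_k/(16\ell_k)\le t_k/(16c)$. Thus $\|y_k\|^2\le Ct_k$. With $\kappa_k=\|d_k\|^2/\|g_k\|^2$, relations (3.2) and (3.5) give
$$\kappa_{k+1}\le1+\tau^{-2}\|y_k\|^2\|v_k\|^2\le1+C\ell_k\le C_2\ell_k=C_2\alpha_k\kappa_k.$$
Since $\kappa_k\ge\kappa_0=1$, we have $\prod_{j<k}(C_2\alpha_j)\ge1$. The arithmetic–geometric mean inequality gives $\sum_{j<k}\alpha_j\ge k/C_2$. By (4.2) and (4.12),
$$e_k\le\tfrac54T_k\le\tfrac54T_0\exp\big(-k/(C_1C_2)\big).$$
Finally, $0\le f(p_k)-f^*\le e_k$ by (2.6). □

### 4.1 Why safeguards are needed

Both examples use the following form of smooth convex interpolation [21].

**Lemma 4.8.** *Let $\mu>0$, and let $(x_j,g_j,F_j)$ be a family with $\sup_j\|g_j\|<\infty$ such that, for all $j,k$,*
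$$F_j\ge F_k+\langle g_k,x_j-x_k\rangle+\frac\mu2\|g_j-g_k\|^2.\tag{4.13}$$
*Then there is a Lipschitz convex function whose regularization with parameter $\mu$ has value $F_j$ and gradient $g_j$ at each $x_j$.*

**Proof.** Let $\psi(z)=\sup_k\{F_k+\frac\mu2\|g_k\|^2+\langle g_k,z-x_k\rangle\}$. By (4.13), at $z_j=x_j-\mu g_j$ the supremum is attained for $k=j$ and equals $F_j-\frac\mu2\|g_j\|^2$. Hence $\psi$ is finite and Lipschitz, and $g_j\in\partial\psi(z_j)$. So $z_j$ is the proximal point of $x_j$, and the claim follows. □

**Proposition 4.9.** *Let $\lambda,s>0$, $\rho,\delta\in(0,1)$ and $M\ge0$ be arbitrary. There are a convex $f:\mathbb R^2\to\mathbb R$, whose regularization $F$ is coercive, and a starting point with the following property. The method (3.1), (3.3) with $\beta_k=\beta_k^{HS}$ and exact proximal points is well defined, satisfies $\|g_k\|\ge\frac34$ for all $k$, and converges to a nonoptimal point.*

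Exact proximal points are admissible for every sequence of tolerances $\varepsilon_k$. Thus all the stated hypotheses of [1, Theorem 4.4] hold in this example, while its conclusion fails.

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. We construct the iterates first and the function afterwards.

*The iterates.* Let $q=(1-\rho)/12$, and choose an integer $N$ with $\rho^N\le q^2$. Let $A\ge8s/q^2$ be a large constant, fixed below. Set $\alpha_0=\alpha_1=s$, $U_0=0$, and
$$\alpha_k=s\rho^{Nk},\qquad U_k=Aq^k/\alpha_k\qquad(k\ge2).$$
Then $1\le U_2<U_3<\cdots$. The number $U_1\in(-\frac12,0)$ is chosen below. Starting from $x_0=0$ and $g_0=1$, define
$$d_k=g_k(-1+iU_k),\qquad\Delta_k=\alpha_kd_k,\qquad x_{k+1}=x_k+\Delta_k,\qquad g_{k+1}=\frac{g_k}{1-\zeta_k}.$$
Here $\zeta_k=a(1+i\kappa)$, with real $a\ne0$ and $\kappa$ depending on $k$. We have $y_k=\zeta_kg_{k+1}$. Provided $\langle d_k,y_k\rangle\ne0$, direct calculation gives
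$$\beta_{k+1}^{HS}=\frac1{\kappa U_k-1+a(1+\kappa^2)},\qquad\operatorname{Im}\frac{d_k}{g_{k+1}}=U_k(1-a)+a\kappa.$$
The vector $d_{k+1}$ is the HS direction (3.1) exactly when the product of these two numbers is $U_{k+1}$, that is, when
$$a\big[U_k+U_{k+1}(1+\kappa^2)-\kappa\big]=U_k+U_{k+1}-\kappa U_kU_{k+1}.\tag{4.14}$$

For $k=0$, take $\kappa=-1$, a small $a<0$, and $U_1=a/(1-2a)$. Then (4.14) holds, and $\zeta_0$ is a positive multiple of $n_0=-1+i$.

For $k\ge1$, the right side of (4.14) has a simple zero at $\kappa_k^*=1/U_k+1/U_{k+1}$. There the bracket equals $(U_k+U_{k+1})(1+U_k^{-2})>0$. So (4.14) has solutions with $a$ arbitrarily small, of either sign, and $\kappa$ arbitrarily close to $\kappa_k^*$. Take $a<0$ for $k=1$ and $a>0$ for $k\ge2$. The direction of $\zeta_k$ then approaches that of $n_1=-1-i\kappa_1^*$ or $n_k=1+i\kappa_k^*$, respectively.

For $l\ge k$, the number $\langle n_k,-1+iU_l\rangle$ behaves as follows.

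- If $k=0$, it equals $1+U_l$.
- If $k=1$, it equals $-U_1/U_2$ for $l=1$, and is at least $U_l$ for $l\ge2$.
- If $k\ge2$, it is at least $U_l/U_{k+1}$.

Hence at stage $k$ there is $\chi_k>0$ such that, for all sufficiently small admissible $\zeta_k$,
$$\langle y_k,g(-1+iU_l)\rangle\ge\chi_k|y_k|\,|-1+iU_l|\qquad\text{whenever }l\ge k\text{ and }|g-g_k|\le\chi_k.$$
With $t_k=\alpha_k|g_k|^2$, we can therefore choose $\zeta_0,\zeta_1,\dots$ successively so that, for all $k$,
$$16\lambda|y_k|^2\le\langle y_k,\Delta_k\rangle\le(1-\delta)t_k,\tag{4.15}$$
$$|g_k-1|<\frac14,\qquad\langle y_k,\Delta_l\rangle>0\quad(l\ge k),\qquad\sum_{j>k}|y_j|\le\frac{\langle y_k,\Delta_k\rangle}{4|\Delta_k|}.\tag{4.16}$$
Indeed, (4.15) holds once $\zeta_k$ is small. After that choice, (4.16) only requires a positive upper bound on the sum of the later $|y_j|$.

*The function.* Put $F_0=0$ and $F_{k+1}=F_k-t_k+\frac12\langle y_k,\Delta_k\rangle$. Let $D_{jk}=F_j-F_k-\langle g_k,x_j-x_k\rangle$. Then
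$$D_{jk}=\sum_{l=k}^{j-1}\big\langle y_l,\tfrac12\Delta_l+\Delta_{l+1}+\dots+\Delta_{j-1}\big\rangle\qquad(j>k),$$
$$D_{jk}=\sum_{l=j}^{k-1}\big\langle\tfrac12y_l+y_{l+1}+\dots+y_{k-1},\Delta_l\big\rangle\qquad(j<k).$$
For $j\ne k$ and $m=\min\{j,k\}$, (4.16) gives $D_{jk}\ge\frac14\langle y_m,\Delta_m\rangle$ and $|g_j-g_k|\le\frac54|y_m|$. By (4.15), condition (4.13) holds with $\mu=4\lambda$. Lemma 4.8 provides a convex $G$ with $\frac1{4\lambda}$-Lipschitz gradient, $G(x_k)=F_k$ and $\nabla G(x_k)=g_k$.

Since $\sum|\Delta_k|<\infty$, the iterates converge to some $\bar x$. Let $S$ be their closed convex hull, and put
$$F=G+\frac1{8\lambda}\operatorname{dist}(\cdot,S)^2.$$
This function is convex and coercive, interpolates the same data, and has a $\frac1{2\lambda}$-Lipschitz gradient. Its Fenchel conjugate $F^*$ is $2\lambda$-strongly convex. Hence $f=(F^*-\frac\lambda2|\cdot|^2)^*$ is finite and convex, and its regularization (2.1) is $F$.

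*The line search.* By (4.15), $F_k-t_k\le F_{k+1}\le F_k-\delta t_k$, so $\alpha_k$ passes (3.3). For $k=0,1$ it is the first trial. For $k\ge2$ we have $\frac12Aq^k\le\operatorname{Im}\Delta_k\le\frac32Aq^k$. Also $|\Delta_0|+|\Delta_1|\le4s\le\operatorname{Im}\Delta_2$. Thus $S\subset\{x:\operatorname{Im}x\le\operatorname{Im}\bar x\}$, whereas for $k\ge2$,
$$\operatorname{Im}(x_k+\Delta_k/\rho-\bar x)\ge\frac{1-\rho}2Aq^k-\frac{3Aq^{k+1}}{2(1-q)}\ge3Aq^{k+1}.$$
It follows that
$$F(x_k+\Delta_k/\rho)\ge F_k-\frac{t_k}\rho+\frac{9A^2q^{2k+2}}{8\lambda}.$$
Since $t_j\le2sq^{2j-2}$ for all $j$, we have $R_k-F_k+t_k/\rho\le Cq^{2k}$, where $C$ depends only on $s,\rho,M$. Fix $A$ at the outset so that $9A^2q^2>8\lambda C$. Then $\alpha_k/\rho$ fails (3.3), and by convexity so does every larger trial.

Backtracking therefore selects $\alpha_k$ at every iteration. Finally, $|\nabla F(\bar x)|\ge\frac34$. □

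The second example shows that Theorem 4.5(ii) fails if $B=\infty$, or if $\frac12$ in (3.6b) is replaced by a smaller constant. This happens even with constant step lengths.

**Proposition 4.10.** *Let $H$ be infinite-dimensional, $0<\delta<\sigma<\frac12$, and $s\min\{\delta,\sigma-\delta\}\ge3\lambda$. There are a Lipschitz convex $f$ with a minimizer and an unbounded run of (3.1), with exact proximal points, such that for every $k$,*
$$\alpha_k=s,\qquad F_{k+1}=F_k-\delta s\|g_k\|^2,$$
*and each $\beta_k$ is either zero or given by (3.5).*

**Proof.** Choose mutually orthogonal vectors $X_0,X_1,\dots$ with $\|X_m\|^2=((1-\sigma)/\sigma)^m$, whose span has an infinite-dimensional orthogonal complement. Then $\|X_m\|\to\infty$. Put $W_m=X_m-X_{m+1}$, so that $\langle X_m,W_m\rangle=\sigma\|W_m\|^2$.

Given integers $N_m\ge1$, define $a_m>0$ by $s^2a_m^2\sum_{j=1}^{N_m}j^2=\|W_m\|^2$. Choose spaces $V_m$ of dimension $N_m-1$, orthogonal to one another and to all $X_l$. The space $\mathbb RW_m\oplus V_m$ has an orthogonal basis $g_{m,0},\dots,g_{m,N_m-1}$ of vectors of norm $a_m$ with $W_m=s\sum_j(N_m-j)g_{m,j}$. For $0\le k<N_m$, set
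$$x_{m,k}=X_m-s\sum_{j<k}(k-j)g_{m,j},\qquad F_{m,k}=\delta s\Big(a_m^2(N_m-k)+\sum_{l>m}a_l^2N_l\Big).$$
Since $a_m^2N_m\to0$ as $N_m\to\infty$, we can choose the $N_m$ successively so large that
$$a_{m+1}\le a_m,\qquad\delta s\sum_{l>m}a_l^2N_l\le\lambda a_m^2,\qquad a_{m+1}\max_k\|x_{m,k}\|\le\lambda a_m^2.$$
Then
$$F_{m,k}\ge3\lambda a_m^2,\qquad\langle g_{m,k},x_{m,k}\rangle=\sigma sa_m^2(N_m-k)\ge F_{m,k}+2\lambda a_m^2.\tag{4.17}$$

Add the triple $(0,0,0)$ to these data. We check (4.13) with $\mu=\lambda$. Pairs involving the added triple are covered by (4.17). For two indices in the same block $m$,
$$F_{m,j}-F_{m,k}-\langle g_{m,k},x_{m,j}-x_{m,k}\rangle=\begin{cases}(1-\delta)sa_m^2(j-k),&j>k,\\ \delta sa_m^2(k-j),&j<k.\end{cases}$$
Both values are at least $\lambda a_m^2$, as required. For different blocks $l\ne m$, by (4.17) it is enough to show that
$$F_{l,j}\ge\langle g_{m,k},x_{l,j}\rangle-2\lambda a_m^2+2\lambda\max\{a_m,a_l\}^2.$$
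If $l<m$, the right side is at most $3\lambda a_l^2\le F_{l,j}$. If $l>m$, it is nonpositive. Indeed, $g_{m,k}$ is a positive multiple of $W_m$ plus a vector in $V_m$, while $x_{l,j}\in[X_l,X_{l+1}]+V_l$, and $\langle W_m,X_n\rangle\le0$ for $n>m$.

Lemma 4.8 now gives $f$, and $0$ is a minimizer because $\nabla F(0)=0$. Order the points lexicographically, and restart with $\beta=0$ at each $x_{m,0}=X_m$. Within a block the gradients are orthogonal and have equal norms. So (3.5) gives $\beta=1$, and the direction at $x_{m,k}$ is $-(g_{m,0}+\dots+g_{m,k})$. The step $s$ leads to the next point and lowers $F$ by exactly $\delta sa_m^2$. The run contains every $X_m$, so it is unbounded. □

## 5 Conclusions and future work

The unmodified nonmonotone HS algorithm can fail on a coercive convex function in the plane. With the safeguards of Section 3.1, its objective values reach the infimum of every proper lower semicontinuous convex function in the limit. Whenever a minimizer exists, the iterates converge weakly to one and the objective gap is $o(1/k)$. Under quadratic growth on bounded sets, the gap decreases linearly.

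We have not determined whether the iterates still converge when $\beta_k$ may be negative or exceed $\beta_k^{FR}$. Bounding the total work of the inner proximal solver and testing the method numerically are also left for future work.
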